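# Tseng's Step Followed by a Forward–Backward Step: Exact Step Size Bounds for Convex Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the signal recovery experiments of Suparatulatorn and Khemphet, the nonexpansive mapping applied after Tseng's step is the forward–backward operator of the same inclusion. We ask how far this second step allows Tseng's step size to exceed the classical limit $1/L$. Consider a solvable inclusion $0\in\nabla g(x)+Bx$ in a Hilbert space, where $g$ is convex with $L$-Lipschitz gradient and $B$ is maximal monotone. If the forward–backward step size is $1/L$, the viscosity iteration converges strongly for every constant Tseng step size below $(1+\sqrt5)/(2L)$. If $g$ is quadratic and $B$ is a subdifferential, it converges for every such step size below $3/L$. Both bounds are exact. We determine the exact bound in both classes for every forward–backward step size in $(0,1/L]$. In the first class the bound remains exact on $(1/L,2/L)$, provided that $B$ is a subdifferential and the relaxation parameters are at most $1/2$. Any number below the bound can be imposed as a floor on the self-adaptive step size.

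**Keywords:** inclusion problem; Tseng's splitting method; forward–backward splitting method; viscosity approximation method; step size bound

## 1. Introduction

Many problems in signal recovery and convex feasibility ask for a zero of the sum of a gradient and a maximal monotone operator. Splitting methods solve them by treating the two operators separately, and the admissible step size limits the progress of each iteration. This paper determines that limit for a method which uses two different splitting steps in succession.

Let $H$ be a real Hilbert space, $A:H\to H$ monotone and $L$-Lipschitz continuous, and $B:H\to2^H$ maximal monotone. Write $\Omega=(A+B)^{-1}(0)$ and $J_{\lambda B}=(I+\lambda B)^{-1}$. Tseng's step [1] with step size $\lambda$ sends $x$ to $z$, where

$$y=J_{\lambda B}(x-\lambda Ax),\qquad z=y-\lambda(Ay-Ax).\tag{1}$$

The standard condition on a constant step size is $\lambda<1/L$. It cannot be relaxed even for gradients: if $Ax=x/\lambda$ and $B=0$, then $z=x$ for all $x$.

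Gibali and Thong [2] combined (1) with a self-adaptive step size and obtained strong convergence. Suparatulatorn and Khemphet [3] added a nonexpansive mapping $S$ and a contraction $f$, and studied

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\beta_n)x_n+\beta_nSz_n.\tag{2}$$

Their step size rule keeps $\lambda_n\|Ax_n-Ay_n\|$ asymptotically below $\mu\|x_n-y_n\|$ with $\mu<1$, which is the local form of Tseng's condition.

Larger steps have been obtained by changing the splitting. Briceño-Arias and Davis [4] exempt a cocoercive part of $A$ from the correction, and Le et al. [5] decompose the operator so that its explicit part has a smaller Lipschitz constant. For the related forward–reflected–backward method, Shehu [6] showed that the known bound $1/(2L)$ is exact. Grimmer [7] and Bok and Altschuler [8] showed that, in gradient and proximal gradient descent, short steps can compensate for long ones. The same idea is at work below, although here the long step is Tseng's.

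Our starting point is Example 2 of [3]. There $A=\nabla g$, $\beta_n=n/(2(n+1))$, and

$$S=J_{\gamma B}(I-\gamma A)\tag{3}$$

with $\gamma=1/L$. The fixed point problem for this $S$ adds no constraint, since $Fix(S)=\Omega$, and the analysis in [3] uses only that $S$ is nonexpansive. It is natural to ask whether $S$ can repair a Tseng step that is too long, and exactly how long that step may be. To our knowledge, this question has not been considered.

For convex $g$ with $L$-Lipschitz gradient and $\gamma\le1/L$, we prove that the exact condition is

$$\lambda(\lambda L-1)<\gamma .$$

It remains exact for $1/L<\gamma<2/L$ when $B$ is a subdifferential and $\beta_n\le1/2$, as holds for the parameters of [3]. For quadratic $g$, a subdifferential $B$ and $\gamma\le1/L$, the exact condition is

$$\gamma+\lambda(1-\lambda q)(1-\gamma q)>0\quad\text{for all }q\in[0,L].$$

At $\gamma=1/L$, these conditions become $\lambda L<(1+\sqrt5)/2$ and $\lambda L<3$. Their necessity follows from one-dimensional computations. The main point is that neither higher dimension nor the operator $B$ lowers the bounds. The proofs take nonnegative combinations of convexity inequalities, in the manner of performance estimation [9].

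Section 2 collects the tools and defines the two bounds. Section 3 states the algorithm and proves strong convergence. Section 4 shows that the bounds are exact and applies them to signal recovery. Section 5 concludes.

## 2. Mathematical Preliminaries

The metric projection onto a nonempty closed convex set $K$ is denoted by $P_K$. It satisfies $\langle x-P_Kx,x'-P_Kx\rangle\le0$ for $x'\in K$. The symbol $\partial h$ always denotes the subdifferential of a proper lower semicontinuous convex function $h$. We call $g$ *quadratic* if it is the sum of a continuous affine function and $\frac12\langle Qx,x\rangle$, where $Q$ is bounded, self-adjoint and positive semidefinite.

**Lemma 1** ([10], Theorem 2.1.5; [11], Theorem 18.15)**.** *Let $g$ be convex and let $A=\nabla g$ be $L$-Lipschitz continuous. For all $x,x'\in H$,*

$$\frac1{2L}\|Ax'-Ax\|^2\le g(x')-g(x)-\langle Ax,x'-x\rangle\le\frac L2\|x'-x\|^2.\tag{4}$$

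*In particular, $A$ is cocoercive: $\langle Ax'-Ax,x'-x\rangle\ge\frac1L\|Ax'-Ax\|^2$.*

**Lemma 2** ([11])**.** *Let $A$ be as in Lemma 1 and let $B$ be maximal monotone. Then $A+B$ is maximal monotone and $\Omega$ is closed and convex. If $y_n\rightharpoonup y$, $v_n\in(A+B)y_n$ and $v_n\to0$, then $y\in\Omega$. For $0<\gamma<2/L$, the mapping (3) is nonexpansive and $Fix(S)=\Omega$.*

**Lemma 3** ([12])**.** *Suppose that $a_n\ge0$, $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $\limsup b_n\le0$. If $a_{n+1}\le(1-\delta_n)a_n+\delta_nb_n$ for all large $n$, then $a_n\to0$.*

An inequality between real quadratic forms remains valid when the variables are replaced by vectors and the products by inner products. By the spectral theorem, this also holds if the coefficients are polynomials in $q$ and $q$ is replaced by a self-adjoint operator $Q$, provided that the inequality holds on the spectrum of $Q$. We use both facts freely.

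**Definition 1.** *For $0<\gamma<2/L$ and for $0<\gamma\le1/L$, respectively, set*

$$\lambda_S=\frac{1+\sqrt{1+4\gamma L}}{2L},\qquad
\lambda_Q=\begin{cases}\dfrac1{2L}\left(1+\sqrt{\dfrac{1+3\gamma L}{1-\gamma L}}\right)&\text{if }\gamma L<\frac23,\\[3mm] 3\gamma&\text{if }\frac23\le\gamma L\le1.\end{cases}$$

Thus $\lambda_S$ is the positive root of $\lambda(\lambda L-1)=\gamma$. The next lemma explains $\lambda_Q$.

**Lemma 4.** *Let $0<\gamma\le1/L$, $\lambda>0$, $r=\lambda/\gamma$ and $\chi(q)=1+r(1-q)(1-rq)$.*

(i) *We have $\chi(q)\ge(r+1)(3-r)/4$ for all $q$, and $\lambda_Q\ge3\gamma$.*

(ii) *If $r\ge3$, write $r=1+m+1/m$ with $m\in(0,1]$. Then*
$$\chi(q)=(1+m-rq)(1+1/m-rq).$$
*Moreover, $\lambda<\lambda_Q$ if and only if $\lambda L<1+m$. If $\lambda>\lambda_Q$, then $m<1$ and $\lambda L>1+m$.*

**Proof.** The lower bound and the factorization follow from
$$\chi(q)=(rq)^2-(r+1)rq+r+1.$$
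As $r$ increases from $3$ to $\infty$, the first root $(1+m)/r$ decreases strictly from $2/3$ to $0$. This proves the remaining assertions when $\gamma L\ge2/3$.

If $\gamma L<2/3$, the first root equals $\gamma L$ for exactly one $r>3$. For this $r$, the equation $\chi(\gamma L)=0$ reads $\lambda L(\lambda L-1)=\gamma L/(1-\gamma L)$. Hence $\lambda=\lambda_Q$, and the assertions follow by monotonicity. $\square$

## 3. Convergence Analysis

The following conditions are in force throughout this section.

**Condition 1.** *$\Omega$ is nonempty.*

**Condition 2.** *$A=\nabla g$ is $L$-Lipschitz continuous with $g:H\to\mathbb R$ convex, and $B$ is maximal monotone.*

**Condition 3.** *$S$ is given by (3) with $0<\gamma<2/L$, and $f:H\to H$ is $\rho$-Lipschitz continuous with $\rho\in[0,1)$.*

**Condition 4.** *$\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\underline\beta\le\beta_n\le1-\alpha_n$ for all $n$.*

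We add a floor $\hat\lambda$ to the step size rule of [2,3].

---

**Algorithm 1.** Tseng's step followed by a forward–backward step

**Initialization:** Choose $x_1\in H$, $\mu\in(0,1)$ and $\lambda_1\ge\hat\lambda>0$.

**Step 1.** Compute $y_n,z_n$ from (1) with $x=x_n$ and $\lambda=\lambda_n$. Compute $x_{n+1}$ from (2).

**Step 2.** If $Ax_n=Ay_n$, put $\lambda_{n+1}=\lambda_n$. Otherwise, put

$$\lambda_{n+1}=\max\left\{\hat\lambda,\ \min\left\{\lambda_n,\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\right\}\right\}.$$

Increase $n$ by one and return to Step 1.

---

If $\hat\lambda\le\mu/L$, the floor has no effect and this is the algorithm of [3] with the mapping (3). If $\lambda_1=\hat\lambda$, the step size is constant. We consider three settings, each with its own bound $\lambda^*$.

- **Setting (a):** $\gamma\le1/L$. Here $\lambda^*=\lambda_S$.
- **Setting (b):** $1/L<\gamma<2/L$, $B=\partial h$, and $\beta_n\le1/2$ for all $n$. Here $\lambda^*=\lambda_S$.
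- **Setting (c):** $\gamma\le1/L$, $B=\partial h$, and $g$ is quadratic. Here $\lambda^*=\lambda_Q$.

We first analyze a single iteration. Fix $p\in\Omega$ and take it as the origin. Replacing $(A,B)$ by $(A-Ap,B+Ap)$ changes neither (1) nor (3). We may therefore assume that

$$A0=0,\qquad 0\in B0,\qquad g\ge g(0)=0.$$

When $B=\partial h$, we likewise assume $h\ge h(0)=0$ and write $\Phi=g+h$. In Setting (c), we then have $A=Q$. We may also multiply $A$ and $B$ by a positive number and divide $\lambda$ and $\gamma$ by it. This allows either normalization $L=1$ or $\gamma=1$.

Given $x$ and $\lambda$, let $y,z$ be as in (1), and put

$$w=Sz,\quad d=x-y,\quad\Delta=x-w,\quad\zeta=z-x,\quad u=Ax-Ay,\quad v=Az-Ax.$$

The resolvents provide elements $s\in By$ and $t\in Bw$, and

$$\zeta=\lambda u-d,\qquad s+Ax=\frac d\lambda,\qquad t+Ax=\frac{\Delta+\zeta}\gamma-v.\tag{5}$$

The letters $C$ and $\varepsilon$ denote positive constants that may change from line to line. They are uniform in the vectors involved and in $\lambda$ on the compact interval under consideration.

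**Lemma 5.** *We have*

$$\|w\|^2\le\|z\|^2\le\|x\|^2-\|d\|^2+\lambda^2\|u\|^2-2\lambda\langle Ay,y\rangle.\tag{6}$$

*For $\lambda$ in a compact subinterval of $(0,\infty)$, each of $u,\zeta,v,\Delta,s+Ax,t+Ax$ has norm at most $C\|d\|$.*

**Proof.** The first inequality holds because $S$ is nonexpansive and $S0=0$. Since $x=y+d$, $z=y+\lambda u$ and $d-\lambda u=\lambda(s+Ay)$,

$$\|x\|^2-\|z\|^2=\|d\|^2-\lambda^2\|u\|^2+2\lambda\langle s+Ay,y\rangle.$$

The second inequality follows from $\langle s,y\rangle\ge0$.

Lipschitz continuity bounds $u$, $\zeta$ and $v$. By (5),
$$\gamma(t-s)=\lambda u-\gamma v-\gamma d/\lambda-(w-y).$$
Since $\langle t-s,w-y\rangle\ge0$, we get $\|w-y\|\le\|\lambda u-\gamma v-\gamma d/\lambda\|$. This bounds $\Delta$, and (5) gives the remaining bounds. $\square$

The iterates need not lie in the domain of $h$, so we accompany $x$ by an auxiliary point $\bar x$. Let $\beta$ range over $[\underline\beta,1/2]$ in Setting (b) and over $[\underline\beta,1]$ otherwise. Put

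$$x^+=(1-\beta)x+\beta w,\qquad\bar x^+=(1-\beta)\bar x+\beta w,\qquad e=x-\bar x.$$

**Definition 2.** *A step size $\lambda_0$ is stable if there are a function $\Theta:H\to[0,\infty]$ with $\Theta(0)=0$ and constants $\varepsilon\in(0,1)$ and $C>0$ such that*

$$\|x^+\|^2+\Theta(\bar x^+)+\varepsilon\|d\|^2\le\|x\|^2+(1-\varepsilon)\Theta(\bar x)+C\|e\|^2\tag{7}$$

*for all $x$, all $\bar x$ with $\Theta(\bar x)<\infty$, all $\beta$ as above, and all $\lambda\ge\lambda_0$ sufficiently close to $\lambda_0$.*

By convexity, the inequality $\|w\|^2\le\|x\|^2-\varepsilon\|d\|^2$ implies (7) with $\Theta=0$. Hence (6) shows that every $\lambda_0<1/L$ is stable. The next five lemmas extend stability up to $\lambda^*$.

**Lemma 6.** *In Setting (a), every $\lambda_0\in[1/L,\lambda_S)$ is stable.*

**Proof.** Normalize $L=1$ and let $1\le\lambda<\lambda_S$. Put
$$\delta=\lambda-1,\qquad\kappa=\lambda\delta,$$
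so that $0\le\delta\le\kappa<\gamma\le1$. Write
$$a=Ax,\qquad\xi=d-u,\qquad\sigma=u-\lambda a.$$
Cocoercivity gives

$$\langle u,\xi\rangle\ge0,\qquad\langle v,\zeta\rangle\ge\|v\|^2,\qquad\langle Ay,y\rangle\ge\|a-u\|^2.\tag{8}$$

Apply the left inequality in (4) to the pairs $(0,z)$, $(z,x)$ and $(x,0)$, in each case with the first entry as $x'$. Adding the results gives

$$2\langle Az,z\rangle\ge\|a+v\|^2+\|a\|^2+\|v\|^2+2\langle a,\zeta\rangle.$$

Together with (6), this yields $\|x\|^2-\|z-\kappa Az\|^2\ge R$, where

$$R=\|u+\xi\|^2-\lambda^2\|u\|^2+2\lambda\|a-u\|^2+\kappa\big(\|a\|^2+\|v\|^2+2\langle a,\zeta\rangle\big)+\kappa(1-\kappa)\|a+v\|^2.$$

Substitute $u=\lambda a+\sigma$ and $\zeta=\kappa a+\delta\sigma-\xi$. The coefficients of $\|a\|^2$ and $\langle a,\sigma\rangle$ vanish, and we obtain

$$R=2(1-\delta)\langle u,\xi\rangle+2(1-\kappa)\big(\langle v,\zeta\rangle-\|v\|^2\big)+R_0,$$

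where

$$R_0=(2-\delta^2)\|\sigma\|^2+2\delta\langle\sigma,\xi\rangle+\|\xi\|^2+(2-\kappa^2)\|v\|^2-2(1-\kappa)\langle v,\delta\sigma-\xi\rangle.$$

By (8), $R\ge R_0$.

We check that $R_0$ is positive definite. Minimizing over $v$ replaces its last two terms by $-\omega\|\delta\sigma-\xi\|^2$, where
$$\omega=\frac{(1-\kappa)^2}{2-\kappa^2}\le\frac{1-\kappa}2\le\frac{1-\delta}2.$$
The remaining form in $(\sigma,\xi)$ has the diagonal entry $1-\omega>0$ and the determinant

$$2(1-\omega)-2(1+\omega)\delta^2\ge(1-\delta)(1+2\delta-\delta^2)>0.$$

Next, $\|w\|\le\|z-\gamma Az\|$ because $J_{\gamma B}$ is nonexpansive and fixes $0$. Since $\langle Az,z\rangle\ge\|Az\|^2$,

$$\|z-\kappa Az\|^2-\|z-\gamma Az\|^2\ge(\gamma-\kappa)(2-\gamma-\kappa)\|Az\|^2.$$

Consequently, uniformly for $\lambda$ in compact subsets of $[1,\lambda_S)$,

$$\|x\|^2-\|w\|^2\ge\varepsilon\big(\|\sigma\|^2+\|\xi\|^2+\|v\|^2+\|Az\|^2\big).$$

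As $d=\lambda(Az-v)+\sigma+\xi$, inequality (7) follows with $\Theta=0$. $\square$

In Settings (b) and (c), we also use the values of the objective function.

**Lemma 7.** *Let $B=\partial h$. Let $M=Q$ in Setting (c) and $M=LI$ otherwise. Suppose that there is $\varepsilon>0$ with the following property. For each $\lambda\ge\lambda_0$ sufficiently close to $\lambda_0$, there is $\theta\in[0,1]$ such that, for all $x$ and $\beta$,*

$$D:=\langle t+Ax,\Delta\rangle+\theta\langle s-t,d\rangle-\frac\beta2\langle M\Delta,\Delta\rangle\ge\varepsilon\|d\|^2.\tag{9}$$

*Then $\lambda_0$ is stable.*

**Proof.** Let $\Phi(\bar x)<\infty$. The subgradient inequality at $w$ gives
$$h(\bar x)-h(w)\ge\langle t,\Delta-e\rangle.$$
Using the subgradient inequality first at $y$ and then at $w$ gives
$$h(\bar x)-h(w)\ge\langle t,\Delta-e\rangle+\langle s-t,d-e\rangle.$$
Combine these with weights $1-\theta$ and $\theta$. We also have $h(\bar x)-h(\bar x^+)\ge\beta(h(\bar x)-h(w))$ and

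$$g(\bar x)-g(\bar x^+)\ge\beta\langle A\bar x,\Delta-e\rangle-\frac{\beta^2}2\langle M(\Delta-e),\Delta-e\rangle.$$

Since $\|A\bar x-Ax\|\le L\|e\|$, Lemma 5 now yields

$$\Phi(\bar x)-\Phi(\bar x^+)\ge\beta\big[D-C\|e\|(\|d\|+\|e\|)\big]\ge\varepsilon\|d\|^2-C\|e\|^2.\tag{10}$$

Next, $h(w)\le\langle t,w\rangle$ and $g(z)\le\langle Az,z\rangle$. By (4) and the identity $t+Az=(z-w)/\gamma$,

$$\Phi(w)\le\frac1\gamma\langle z-w,w\rangle+\frac L2\|z-w\|^2\le\frac{\|z\|^2-\|w\|^2}{2\gamma}+C\|d\|^2.$$

With (6), this gives $\|w\|^2+2\gamma\Phi(w)\le\|x\|^2+C\|d\|^2$. By convexity and $\Phi\ge0$,

$$\|x^+\|^2+2\gamma\Phi(\bar x^+)\le\|x\|^2+2\gamma(1-\underline\beta)\Phi(\bar x)+C\|d\|^2.$$

Adding $K$ times (10), with $K$ sufficiently large, proves (7) for $\Theta=(2\gamma+K)\Phi$. $\square$

**Lemma 8.** *In Setting (b), every $\lambda_0\in(0,\lambda_S)$ is stable.*

**Proof.** Normalize $L=1$, and put $\ell=\lambda_S$ and $\theta=\ell-1$. Then $\gamma=\ell\theta$ and $(1+\sqrt5)/2<\ell<2$. For $\lambda<\ell$, let $\xi=d-(\lambda/\ell)u$. Then $\zeta=\theta d-\ell\xi$, and cocoercivity gives

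$$\langle\xi,d\rangle\ge\|\xi\|^2,\qquad\langle v,\zeta\rangle\ge\|v\|^2.$$

Substitute (5) into (9) and use $\beta\le1/2$. We obtain

$$
\begin{aligned}
D&\ge\theta\Big(\frac1\lambda-\frac1\ell\Big)\|d\|^2+\Big(\frac1\gamma-\frac14\Big)\|\Delta\|^2-\Big\langle\frac\xi\theta+v,\Delta\Big\rangle+\langle\xi,d\rangle+\langle v,\zeta\rangle+\ell\langle v,\xi\rangle\\
&\ge\theta\Big(\frac1\lambda-\frac1\ell\Big)\|d\|^2+R_1,
\end{aligned}
$$

where $R_1$ collects the last five terms with $\langle\xi,d\rangle+\langle v,\zeta\rangle$ replaced by $\|\xi\|^2+\|v\|^2$. Completing squares gives

$$R_1=\Big\|v+\frac{\ell\xi-\Delta}2\Big\|^2+\frac{2-\gamma}{2\gamma}\Big\|\Delta-\frac\ell2\xi\Big\|^2+\frac{(2-\ell)(\ell^2+\ell-4)}{8(\ell-1)}\|\xi\|^2.$$

All three coefficients are positive in the stated range of $\ell$. Thus (9) holds, and Lemma 7 applies. $\square$

For the next two lemmas, normalize $\gamma=1$ and write $r=\lambda$. Then $0\le Q\le LI\le I$. With $U=(I-Q)(I-rQ)$, the identities (5) become

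$$s=\frac dr-Qx,\qquad t=\Delta-Ud-Qx.\tag{11}$$

**Lemma 9.** *In Setting (c), every $\lambda_0\in[\gamma,3\gamma)$ is stable.*

**Proof.** Take $\theta=1/r$. Since $\chi(Q)=I+rU$ and $\beta\le1$, substitution of (11) into (9) gives

$$D\ge\Big\langle\chi(Q)\Big(\frac dr-\frac\Delta2\Big),\frac dr-\frac\Delta2\Big\rangle+\frac14\big\langle(4I-2Q-\chi(Q))\Delta,\Delta\big\rangle.$$

By Lemma 4, $\chi\ge(r+1)(3-r)/4>0$. The function $4-2q-\chi(q)$ is concave, and its values at $0$ and $1$ are $3-r$ and $1$. It is therefore at least $\min\{3-r,1\}$ on $[0,1]$. Hence (9) holds uniformly for $r$ in compact subsets of $[1,3)$. $\square$

**Lemma 10.** *In Setting (c), every $\lambda_0\in[3\gamma,\lambda_Q)$ is stable.*

**Proof.** Write $r=1+m+1/m$ with $m\in(0,1]$, and put $\nu=1+m$. By Lemma 4, $rL<\nu$. Since $h\ge h(0)=0$ and $r\ge m$,

$$r\langle s,y\rangle+\langle t,w\rangle\ge rh(y)+h(w)\ge m\big(h(y)-h(w)\big)\ge m\langle t,y-w\rangle.$$

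With $P=I+mrQ$, it follows that

$$\frac12\langle Px,x\rangle-\frac12\langle Pw,w\rangle\ge F,\tag{12}$$

where

$$F=\langle Px,\Delta\rangle-\frac12\langle P\Delta,\Delta\rangle-r\langle s,y\rangle-\langle t,w\rangle+m\langle t,y-w\rangle.$$

By (11), $F$ is a quadratic form in $(x,d,\Delta)$ whose coefficients are polynomials in $Q$. It suffices to estimate it for real $x,d,\Delta$, with $Q$ replaced by $q\in[0,L]$ and $U=(1-q)(1-rq)$. Expansion gives

$$
\begin{aligned}
F={}&(r+1)qx^2-q(2r+1-m-rq)xd+(1+mU)d^2\\
&+m^2qx\Delta-(m+\nu U)d\Delta+\tfrac12(1+2m-mrq)\Delta^2.
\end{aligned}
$$

Set
$$\xi=x-\frac d\nu,\qquad\eta=\nu-rq,\qquad k=1+\frac m\nu-\nu q.$$
Using $r+1=\nu^2/m$ and $mr=1+m+m^2$, we find

$$F=q\Big(\frac{\nu^2}m\xi^2-\xi\eta d+m^2\xi\Delta\Big)+\eta\Big(1-m+\frac{m\eta}\nu\Big)d^2-k\eta d\Delta+\frac{\nu k+mq}2\Delta^2.$$

We have $0<\eta\le\nu$, so the coefficient of $d^2$ in the second term is at least $\eta^2/\nu$. Also $q\le\nu/r\le2/3$ and $\nu q\le\nu^2/r\le4m/3$, which gives $1/6\le k\le3/2$. Finally, $\nu^2/m\ge4$, so the first bracket is at least

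$$\xi^2-\frac{\eta^2d^2}8-\frac{m^4\Delta^2}4.$$

Since $q/8\le1/(6\nu)$ and $m^4/4\le m/2$, we conclude that

$$F\ge q\xi^2+\frac{5\eta^2d^2}{6\nu}-k\eta d\Delta+\frac{\nu k}2\Delta^2\ge q\xi^2+\frac{5-3k}{6\nu}\eta^2d^2\ge q\xi^2+\frac{\eta^2d^2}{24}.$$

Now $\eta\ge\nu-rL>0$ and $qx^2\le2q\xi^2+2d^2$. Hence $F\ge\varepsilon(qx^2+d^2)$, locally uniformly in $r$.

Return to vectors, and put $G(x)=\langle Qx,x\rangle$ and $\vartheta=mr\ge1$. By (12) and convexity, there is a fixed $\varepsilon_0\in(0,1)$ such that, for $r\ge\lambda_0$ close to $\lambda_0$,

$$\|x^+\|^2+\vartheta G(x^+)+\varepsilon_0\|d\|^2\le\|x\|^2+(\vartheta-\varepsilon_0)G(x).$$

Let $\vartheta_0$ be the value of $\vartheta$ at $\lambda_0$, and restrict $r$ so that $|\vartheta-\vartheta_0|\le\varepsilon_0/8$. Both $x-\bar x$ and $x^+-\bar x^+$ have norm at most $\|e\|$. Young's inequality therefore gives

$$
\begin{aligned}
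(\vartheta_0-\varepsilon_0/4)\,G(\bar x^+)&\le\vartheta G(x^+)+C\|e\|^2,\\
(\vartheta-\varepsilon_0)\,G(x)&\le(\vartheta_0-\varepsilon_0/2)\,G(\bar x)+C\|e\|^2.
\end{aligned}
$$

Thus (7) holds with $\Theta=(\vartheta_0-\varepsilon_0/4)G$. $\square$

We can now prove the main theorem.

**Theorem 1.** *Assume Conditions 1–4 and one of Settings (a), (b), (c). If $\hat\lambda<\lambda^*$, then the sequence generated by Algorithm 1 converges strongly to the unique point $p$ satisfying $p=P_\Omega f(p)$.*

**Proof.** The point $p$ exists and is unique because $P_\Omega f$ is a contraction. Take it as the origin, so that $\langle f(0),x\rangle\le0$ for all $x\in\Omega$. The sequence $\{\lambda_n\}$ is nonincreasing and has a limit $\lambda_\infty\ge\hat\lambda$.

**Claim 1.** *There are $\Theta,\varepsilon,C$ and $n_0$ such that (7) holds with $(x,\lambda,\beta)=(x_n,\lambda_n,\beta_n)$ for all $n\ge n_0$.*

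If $\lambda_\infty<\lambda^*$, then $\lambda_\infty$ is stable by (6) and Lemmas 6 and 8–10. In Setting (c), we use here that $\gamma\le1/L$.

Otherwise $\lambda_\infty>\hat\lambda$, so the floor is never active and $\lambda_{n+1}\|u_n\|\le\mu\|d_n\|$. Since $\lambda_n/\lambda_{n+1}\to1$, inequality (6) gives (7) with $\Theta=0$ for large $n$, as in [2,3].

Define $\bar x_{n_0}=0$, $\bar x_{n+1}=(1-\beta_n)\bar x_n+\beta_nw_n$ and $e_n=x_n-\bar x_n$. By (7) and induction, $\Theta(\bar x_n)<\infty$. With the constants of Claim 1 now fixed, set

$$K=\frac{2C}{\underline\beta},\qquad\Gamma_n=\|x_n\|^2+\Theta(\bar x_n)+K\|e_n\|^2,\qquad\delta_n=(1-\rho)\alpha_n.$$

**Claim 2.** *There is $C_1>0$ such that, for all large $n$,*

$$\Gamma_{n+1}\le(1-\delta_n)\Gamma_n+\delta_nb_n-\frac\varepsilon2\|d_n\|^2,\tag{13}$$

*where $b_n=\frac2{1-\rho}\big(\langle f(0),x_n\rangle+C_1\alpha_n\|f(0)\|^2\big)$.*

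Put $F_n=f(x_n)-x_n$. Then
$$x_{n+1}=x_n^++\alpha_nF_n,\qquad e_{n+1}=(1-\beta_n)e_n+\alpha_nF_n.$$
By convexity,

$$\|e_{n+1}\|^2\le(1-\underline\beta)\|e_n\|^2+\alpha_n^2\|F_n\|^2/\underline\beta.$$

Since $x_n^+=x_n-\beta_n\Delta_n$, Lemma 5 and Young's inequality give, for a constant $C'$,

$$\|x_{n+1}\|^2\le\|x_n^+\|^2+2\alpha_n\langle F_n,x_n\rangle+\frac\varepsilon2\|d_n\|^2+C'\alpha_n^2\|F_n\|^2.$$

Combining these estimates with (7), we obtain, for $C_1=C'+K/\underline\beta$,

$$\Gamma_{n+1}\le\Gamma_n-\varepsilon\Theta(\bar x_n)-\frac{\underline\beta K}2\|e_n\|^2-\frac\varepsilon2\|d_n\|^2+2\alpha_n\langle F_n,x_n\rangle+C_1\alpha_n^2\|F_n\|^2.\tag{14}$$

Moreover,
$$\langle F_n,x_n\rangle\le-(1-\rho)\|x_n\|^2+\langle f(0),x_n\rangle,\qquad\|F_n\|^2\le8\|x_n\|^2+2\|f(0)\|^2.$$
Thus (13) holds as soon as $8C_1\alpha_n\le1-\rho$ and $\delta_n\le\min\{\varepsilon,\underline\beta/2\}$.

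**Claim 3.** *The sequences $\{x_n\}$ and $\{b_n\}$ are bounded.*

There is a constant $C_2$ with $b_n\le\Gamma_n/2+C_2$. By (13), $\Gamma_{n+1}\le\max\{\Gamma_n,2C_2\}$ for large $n$, which proves the claim.

**Claim 4.** *$\Gamma_n\to0$.*

Put $b_n'=b_n-\varepsilon\|d_n\|^2/(2\delta_n)$. By Lemma 3, it suffices to show that $\limsup b_n'\le0$. Suppose instead that $b'_{n_j}\ge c>0$ along a subsequence. Since $\{b_n\}$ is bounded and $\delta_n\to0$, we have $d_{n_j}\to0$.

Passing to a further subsequence, assume that $x_{n_j}\rightharpoonup x^*$. Then $y_{n_j}\rightharpoonup x^*$, and
$$d_{n_j}/\lambda_{n_j}-u_{n_j}\in(A+B)y_{n_j}$$
tends to $0$. Lemma 2 gives $x^*\in\Omega$. Hence
$$b_{n_j}\to\frac2{1-\rho}\langle f(0),x^*\rangle\le0,$$
which contradicts $b_{n_j}\ge b'_{n_j}\ge c$. Therefore $\Gamma_n\to0$, and $x_n\to p$. $\square$

**Remark 1.** The proof applies to any nonincreasing step sizes whose limit lies in $(0,\lambda^*)$. In particular, if $\lambda_1<\lambda^*$, the original rule of [3] may be used with any $\mu>0$.

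**Remark 2.** The enlarged range does not depend on the viscosity term. If $\alpha_n=0$ for all $n$, then (14) holds with any $p\in\Omega$ as the origin. It shows that $d_n\to0$ and that $\|x_n-p\|$ converges. Opial's lemma [11] then gives weak convergence to a point of $\Omega$. In Settings (a) and (c), this includes the plain alternation $x_{n+1}=Sz_n$.

**Remark 3.** In Setting (c), the point $Sz$ can be farther from the solution than $x$. Take $L=\gamma=1$ and $Q=\operatorname{diag}(0,1)$, and let $h$ be the indicator function of the line spanned by $(\cos\phi,\sin\phi)$, with $\phi>0$ small. Then $\Omega=\{0\}$ and

$$\max_{\|x\|=1}\|Sz\|^2=\cos^4\phi\,\big(\cos^2\phi+(\lambda-1)^2\sin^2\phi\big).$$

If $\lambda>1+\sqrt3$, this exceeds $1$ for all sufficiently small $\phi$. The distance estimate used in [3] therefore cannot reach the bound $3$, which is why (7) contains the function $\Theta$.

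## 4. Applications and Sharpness of the Bounds

Table 1 lists some values of the two bounds. The next theorem shows that they cannot be improved.

**Table 1.** The bounds on Tseng's step size, rounded to three decimals.

| $\gamma L$ | $\to0$ | $1/4$ | $1/2$ | $2/3$ | $1$ | $3/2$ | $\to2$ |
|---|---|---|---|---|---|---|---|
| $\lambda_SL$ | 1 | 1.207 | 1.366 | 1.457 | 1.618 | 1.823 | 2 |
| $\lambda_QL$ | 1 | 1.264 | 1.618 | 2 | 3 | – | – |

**Theorem 2.** *Consider Algorithm 1 with the constant step size $\lambda_1=\hat\lambda=\lambda$ and any sequences satisfying Condition 4.*

(i) *If $0<\gamma<2/L$ and $\lambda\ge\lambda_S$, there are data satisfying Conditions 1–3, with $H=\mathbb R$ and $B=0$, for which $\{x_n\}$ stays at a point outside $\Omega$.*

(ii) *If $0<\gamma\le1/L$ and $\lambda\ge\lambda_Q$, the same failure occurs for an $\ell_1$-regularized least squares problem in $\mathbb R^3$. If $\lambda>\lambda_Q$, there is also a quadratic problem in $\mathbb R$ for which $|x_n|\to\infty$ whenever $f=\rho I$ and $x_1\ne0$.*

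(iii) *If $\beta_n=\beta>1/2$ for all $n$, there are $\gamma<2/L$, $\lambda<\lambda_S$ and a quadratic problem in $\mathbb R$ for which $|x_n|\to\infty$. Thus the number $1/2$ in Setting (b) cannot be increased uniformly in $\gamma$.*

The three parts are proved in the following examples. Note that if $Sz=x$ for some $x\notin\Omega$, then the choices $f\equiv x$ and $x_1=x$ give $x_n=x$ for all $n$.

**Example 1 (Smooth losses).** Setting (a) applies to any convex loss with Lipschitz gradient. It also covers the split feasibility problem, with $g(x)=\frac12\operatorname{dist}(Tx,K)^2$ and $B$ a normal cone. For a solvable problem with $\gamma=1/L$, every floor below $(1+\sqrt5)/(2L)$ is admissible.

To prove Theorem 2(i), let $\lambda\ge\lambda_S$ and $q=(\lambda+\gamma)/\lambda^2$. Then $q\le L$ and $\gamma<\lambda$. Take $B=0$ and the Huber loss with

$$g'(x)=q\max\{-1,\min\{x,1\}\},$$

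so that $\Omega=\{0\}$. At $x=1$,

$$y=1-\lambda q=-\frac\gamma\lambda,\qquad z=1-\lambda qy=1+\gamma q,\qquad Sz=z-\gamma q=1.$$

Thus $Sz=x$ at a point which is not a solution.

**Example 2 (Signal recovery).** Consider

$$\min_{x\in\mathbb R^N}\ \frac12\|Tx-b\|^2+\tau\|x\|_1,\qquad\tau>0,$$

with $L=\|T\|^2$ and $\gamma=1/L$, as in Example 2 of [3]. The step size rule used there guarantees only $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, with $\mu=0.85$ in the experiments. By Setting (c), any floor below $3/L$ may be imposed. This requires no additional information or operator evaluations, since $L$ already enters the definition of $S$.

To prove Theorem 2(ii), first take $g(x)=qx^2/2$ and $B=0$ on $\mathbb R$. With $\chi$ as in Lemma 4,

$$Sz=(1-\gamma q)(1-\lambda q+\lambda^2q^2)x=\big(1-\gamma q\,\chi(\gamma q)\big)x.\tag{15}$$

Let $\gamma\le1/L$ and $\lambda\ge\lambda_Q$. By Lemma 4, there is $q\in(0,L]$ with $\chi(\gamma q)=0$. Take

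$$T=\begin{pmatrix}\sqrt q&0&0\\0&\sqrt L&0\end{pmatrix},\qquad b=\Big(\frac{q+\tau}{\sqrt q},\,0\Big).$$

Then $\|T\|^2=L$ and the unique solution is $p=(1,0,0)$. For $x=(1+\eta,0,0)$ with $\eta\ne0$ small, both soft thresholding operations act as translations in the first coordinate. Hence (15) applies to $x-p$, and $Sz=x$.

If $\lambda>\lambda_Q$, Lemma 4 provides $q\in(0,L]$ with $c=-\gamma q\,\chi(\gamma q)>0$. In the scalar problem with $f=\rho I$,

$$x_{n+1}=\big(1-(1-\rho)\alpha_n+c\beta_n\big)x_n.$$

These factors are positive and eventually exceed $1+c\underline\beta/2$, so $|x_n|\to\infty$.

**Example 3 (The relaxation parameter).** Take $g(x)=Lx^2/2$, $B=0$, $f=0$ and $x_1\ne0$. By (15), $Sz=(1-c)x$, where $c\to4$ as $(\gamma L,\lambda L)\to(2,2)$. Since $\lambda_SL\to2$ as $\gamma L\to2$, for $\beta>1/2$ we can choose $\gamma<2/L$ and $\lambda<\lambda_S$ with $\beta c>2$. Then

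$$|x_{n+1}|=|1-\alpha_n-\beta c|\,|x_n|\ge(\beta c-1)|x_n|.$$

This proves Theorem 2(iii) and completes the proof of Theorem 2. $\square$

Formula (15) also indicates what the larger steps gain. In a direction of small curvature $q$, the factor in (15) is $1-(\lambda+\gamma)q+O(q^2)$. With $\gamma=1/L$, raising $\lambda$ from about $1/L$ to about $3/L$ doubles the first-order decrease. This compares step sizes within the method of [3]. We do not claim that the method is faster per gradient evaluation than forward–backward splitting alone.

## 5. Conclusions

When the nonexpansive mapping in the Suparatulatorn–Khemphet iteration is the forward–backward operator of the same inclusion, it enlarges the admissible range of Tseng's step size. For $\gamma=1/L$, the exact bound is $(1+\sqrt5)/(2L)$ for gradients of convex functions and arbitrary maximal monotone $B$. It is $3/L$ for quadratic functions and subdifferentials. Theorems 1 and 2 give the exact bounds throughout Settings (a)–(c), both for constant step sizes and for floors in the self-adaptive rule.

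We have not determined the exact bound for cocoercive operators that are not gradients. For quadratic functions, it also remains undetermined when $\gamma>1/L$ or when $B$ is not a subdifferential.
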